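# Radial Basis Function and Sigmoidal Networks with Bounded Inputs and Hidden Parameters: VC Dimension below the Karpinski–Macintyre Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For networks of Gaussian radial basis function (RBF) or sigmoidal neurons with $W$ parameters and $k$ hidden nodes, Karpinski and Macintyre proved the Vapnik-Chervonenkis (VC) dimension bound $O(W^2k^2)$. We lower this bound by almost a factor of $k$ when the inputs and the parameters of the hidden nodes (weights, centers, inverse widths) have absolute value at most $R$. The dependence on $R$ is logarithmic, no margin or finite precision is assumed, and the output weights are unrestricted. For RBF networks with one hidden layer the new bound is $O(W^2k\log W+W\log R)$. We also treat deep networks and shared weights. Under the same boundedness assumption, a difference-of-Gaussians neuron with $n$ inputs has pseudo dimension $O(n\log(nR))$, within a logarithmic factor of the linear bound conjectured by Schmitt. These results follow from a new count of the solutions of equations in $p$ unknowns with $q$ exponentials. On a complex cube where the exponents vary by a bounded amount, Khovanskii's factor $2^{q(q-1)/2}$ can be replaced by $(p+q)^{O(p(p+q))}$. The case of unbounded parameters remains open.

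# 1 Introduction

The VC dimension of a neural network determines how many examples are needed to train it when nothing is known about the input distribution. For networks of discrete local receptive field neurons with one hidden layer, Schmitt (2002) showed that it is $\Theta(W\log k)$ over a wide range of sizes. He transferred the lower bound to Gaussian RBF neurons and to difference-of-Gaussians (DOG) neurons, but found no comparable upper bound for these continuous models.

His article ends with two problems that have a common source. The first is to narrow the gap between $\Omega(W\log k)$ and the bound $O(W^2k^2)$ of Karpinski and Macintyre (1997), for RBF and sigmoidal networks alike. The second is the conjecture that a single DOG neuron has linear pseudo dimension, where the known bound is quadratic.

The square in both bounds comes from a theorem of Khovanskii (1991). Its estimate for the number of solutions of a system with $q$ exponentials contains the factor $2^{q(q-1)/2}$, and a network evaluated on $W$ inputs produces $q=Wk$ exponentials. The same factor appears in the sharper fewnomial bound of Bihan and Sottile (2007). Better VC dimension bounds are known when the inputs are small integers, since the exponentials then become polynomials (Bartlett and Williamson, 1996). Bounds on the weights also give small covering numbers (Anthony and Bartlett, 1999). Covering numbers do not control the VC dimension, however, because a set may be shattered with arbitrarily small margins.

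In this article we show that bounded magnitudes suffice to remove almost a factor of $k$. Suppose that the inputs and the parameters of the hidden nodes are bounded by $R$. We prove the following.

- An RBF network with one hidden layer has VC dimension and pseudo dimension $O(W^2k\log W+W\log R)$. Thus the gain is a factor of order $k/\log W$ for all $R\le 2^{Wk}$. For fixed input dimension and $R$ in this range, $O(k^4)$ becomes $O(k^3\log k)$.
- A network of sigmoidal and RBF neurons with $L$ hidden layers, size $S$, and possibly shared parameters has both dimensions in $O(W^2k\log S+WL\log R)$.
- A DOG neuron with $n$ inputs has pseudo dimension $O(n\log(nR))$.

The main step is Theorem 4, which counts solutions in a cube. For a fixed number of unknowns its bound is singly exponential in the number of exponentials, and it does not depend on the coefficients of the equations. Estimates of a related shape are known for the multiplicity of one isolated solution (Gabrielov, 1999; Gabrielov and Khovanskii, 1998). Counting all solutions in a region is harder, since a system may be arbitrarily close to one with a curve of solutions. The bounds for bounded regions by Novikov and Yakovenko (1999) and Binyamini (2019) cover more general functions, but grow much faster with the dimension.

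The proof studies the logarithmic derivative of one equation along the complex curve defined by the others. We show that it can be very large only where certain auxiliary functions of somewhat higher degree vary rapidly. A large logarithmic derivative at one degree then forces a much larger one at the next. Repeating this would contradict Khovanskii's theorem, from which we need only that the number of solutions grows polynomially with the degree.

Several ingredients are borrowed. Passing from a relation among differential forms to one with constant coefficients, and then comparing residues, is an idea of Ax (1971). Wronskian factorizations were used for counting zeros by Voorhoeve and van der Poorten (1975) and Koiran et al. (2015). We also use the length-area method (Ahlfors, 1973), a one-variable form of the monomialization lemma of Binyamini and Novikov (2019), and the reduction of sign patterns to solutions due to Warren (1968) and Karpinski and Macintyre (1997).

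Section 2 contains the definitions and the results that we quote. Section 3 counts solutions. The bounds for networks follow in Section 4 and the bound for the DOG neuron in Section 5. Section 6 lists what remains open. An appendix proves the lemma on rational differential forms needed in Section 3.2.

# 2 Definitions

## 2.1 Bounded Networks

A *sigmoidal neuron* and a *Gaussian RBF neuron* compute, respectively,

$$y\mapsto \frac{1}{1+\exp(-w\cdot y-w_0)}\qquad\text{and}\qquad y\mapsto\exp\left(-\frac{\|y-c\|^2}{\sigma^2}\right).$$

We consider feedforward networks with $k\ge1$ hidden nodes of these types and a linear output node. A parameter may be used at several places. We write $W$ for the number of distinct adjustable parameters, $L$ for the number of hidden layers, and $S$ for the number of nodes and edges. Hence $W\le S$ and $L\le k$.

A *DOG neuron* computes

$$x\mapsto\alpha\exp(-\|x-c\|^2/\sigma^2)-\beta\exp(-\|x-c\|^2/\tau^2).$$

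**Definition 1.** *Let $R\ge2$. A network or DOG neuron is* $R$-bounded *if its input components, and the weights, biases, center components, and inverse widths of its nonlinear nodes, are restricted to absolute value at most $R$. The parameters of the output node and the amplitudes $\alpha,\beta$ are not restricted.*

## 2.2 VC Dimension and Pseudo Dimension

Let $\mathrm{sgn}(z)=1$ for $z\ge0$ and $\mathrm{sgn}(z)=0$ otherwise. The *pseudo dimension* of a class $\mathcal F$ of real functions is the largest $m$ for which there are inputs $x_1,\dots,x_m$ and numbers $y_1,\dots,y_m$ such that $(\mathrm{sgn}(f(x_l)-y_l))_{l\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. Requiring $y_l=0$ gives the *VC dimension*. It therefore suffices to bound the pseudo dimension.

## 2.3 Further Concepts and Notation

The letter $C$ denotes absolute constants that may change from one occurrence to the next. A rational function has *degree at most $d$* if it is given as a quotient of polynomials of degree at most $d$. A solution of a square system is *nondegenerate* if the Jacobian matrix there is invertible. We put

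$$Q(\rho)=\{\theta\in\mathbb C^p:\ |\mathrm{Re}\,\theta_i|<\rho,\ |\mathrm{Im}\,\theta_i|<\rho\ \text{ for all } i\}.$$

**Definition 2.** *Holomorphic functions $u_1,\dots,u_q$ on $Q(4)$ form a* bounded exponential chain *of degree $d\ge1$ if*

$$u_j=\exp E_j(\theta,u_1,\dots,u_{j-1}),$$

*where $E_j$ is rational of degree at most $d$, its denominator has no zero on the graph of $u$, and its value on this graph differs by at most $1$ from its value at $\theta=0$. A* chain function *is a rational function of $(\theta,u)$ whose denominator has no zero on the graph.*

All coefficients are arbitrary complex numbers. We write $N=p+q$ and assume $q\ge1$, appending a constant if necessary. After multiplying each $u_j$ by a constant we may assume that $|E_j|\le1$, and so $e^{-1}\le|u_j|\le e$. We identify $Q(4)$ with the graph of $u$ in $\mathbb C^N$, but measure lengths and areas in the coordinates $\theta$.

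For chain functions $f_1,\dots,f_p$, let $Z_\rho(f_1,\dots,f_p)$ be the supremum, over $b\in\mathbb C^p$, of the number of nondegenerate solutions of $f_1=b_1,\dots,f_p=b_p$ in $Q(\rho)$.

We quote three results.

**(K)** Analytic functions $\phi_1,\dots,\phi_r$ on $\mathbb R^\nu$ form a Pfaffian chain of degree $a$ if each first partial derivative of $\phi_j$ is a polynomial of degree at most $a$ in the variables and $\phi_1,\dots,\phi_j$. Any $\nu$ polynomials of degree at most $D$ in the variables and the $\phi_j$ then have at most $2^{r(r-1)/2}D^\nu(\nu a+\nu D)^r$ nondegenerate common zeros (Khovanskii, 1991; see also Lotz and Natarajan, 2026).

**(Q)** If a subset of $\mathbb R^\nu$ is defined by $s$ polynomial conditions of degree at most $D\ge2$, its projection to three coordinates has a quantifier-free description of size and degree $(sD)^{O(\nu)}$. For formulas with a bounded number of variables, quantifier elimination and cylindrical decomposition increase size and degree only polynomially (Basu et al., 2006, Chapters 11 and 14).

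**(B)** The image of a holomorphic function $h$ on the unit disc contains a disc of radius $|h'(0)|/C$ (Bloch's theorem; see Ahlfors, 1973).

# 3 Solutions of Exponential Equations in a Cube

## 3.1 Geometric Preliminaries

Fix a bounded exponential chain of degree $d$, chain functions $f_1,\dots,f_{p-1}$ of degree at most $d$, and a regular value $b$ of $(f_1,\dots,f_{p-1})$. The level set $\Gamma$ of this value is a smooth complex curve, closed in $Q(4)$. For $p=1$ it is all of $Q(4)$. With $dA$ denoting area on $\Gamma$, define

$$I(D,\rho)=\sup_g\int_{\Gamma\cap Q(\rho)}\big|\nabla\ln|g|\big|\,dA .$$

Here $g$ ranges over the polynomials in $(\theta,u)$ of degree at most $D$. Components of $\Gamma$ on which $g$ vanishes identically are omitted from the integral.

**Lemma 1.** *Let $1\le\rho<\rho'\le3$.*

*(a) A polynomial of degree at most $D$ has at most $I(D,\rho')/(\rho'-\rho)$ isolated zeros on $\Gamma\cap Q(\rho)$.*

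*(b) There is a number $A_0$, independent of $D$, such that $I(D,3)\le A_0D^{A_0}$ for all $D\ge1$.*

*Proof.* (a) Choose a smooth $\chi\ge0$ with compact support in $Q(\rho')$, equal to $1$ on $Q(\rho)$, and with $|\nabla\chi|\le2/(\rho'-\rho)$. The Laplacian of $\ln|g|$ on $\Gamma$ is $2\pi$ times the counting measure of the zeros. Their number in $Q(\rho)$ is therefore at most $-\frac1{2\pi}\int\nabla\chi\cdot\nabla\ln|g|\,dA$.

(b) Let $x_1,\dots,x_{2p}$ be the real coordinates of $\theta$, and substitute $x_a=4\tanh y_a$. Start with the functions $\tanh y_a$. For each $j$ in turn, adjoin the reciprocal of the squared modulus of the denominator of $E_j$, and then

$$\exp(\mathrm{Re}\,E_j),\qquad \tan(\mathrm{Im}\,E_j/2),\qquad \big(1+\tan^2(\mathrm{Im}\,E_j/2)\big)^{-1}.$$

This gives a Pfaffian chain on $\mathbb R^{2p}$ in which the real and imaginary parts of all $u_j$ are polynomials. By (K), the number of regular preimages of any point under the map $(\arg g,x_a)$ on $\Gamma\setminus\{g=0\}$ is bounded by a polynomial in $D$. By the area formula, so is $\int_\Gamma|d\arg g\wedge dx_a|$. The claim follows from

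$$\big|\nabla\ln|g|\big|\,dA=|\nabla\arg g|\,dA\le\sum_a|d\arg g\wedge dx_a|.\qquad\square$$

## 3.2 Logarithmic Derivatives along a Curve

The next lemma is the center of the argument. What matters is that the exponent on its right-hand side is less than $1$.

**Lemma 2.** *Let $1\le\rho<\rho'\le3$ and $D\ge Nd$, and let $M>0$ be at least the area of $\Gamma\cap Q(\rho')$. Then*

$$\frac{I(D,\rho)}{M}\le\frac{(ND)^{CN}}{(\rho'-\rho)^2}\left(1+\frac{I(N^CD,\rho')}{M}\right)^{2/3}.$$

*Proof.* We attach to a polynomial $g$ a list of test functions of degree at most $N^CD$. On an arc where the test functions hardly change, the lemma of the appendix limits the variation of $\ln|g|$. We then estimate the total variation of the test functions by the Cauchy–Schwarz inequality, which produces a square root.

Fix $g$ of degree at most $D$ and discard the components of $\Gamma$ on which it vanishes identically. Put

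$$\varepsilon=\frac{\rho'-\rho}{32N}\le\frac1{16N},\qquad I'=I(N^CD,\rho').$$

The symbol $\Delta$ denotes factors of size at most $(ND)^{CN}$.

*Step 1: A frame.* Let $t=e^{-i\varphi}\theta_l$, where $1\le l\le p$ and $\varphi\in\{\pi a/(N+1):0\le a\le N\}$. Let $\omega=(\omega_1,\dots,\omega_{N-1})$ be the list of the forms

$$\frac{du_j}{u_j}-dE_j\quad(j\le q),\qquad df_i\quad(i<p).$$

These are closed rational forms on $\mathbb C^N$. At a point of $\Gamma$ they are independent, and their common kernel is the tangent line of $\Gamma$. Hence $dt,\omega_1,\dots,\omega_{N-1}$ form a basis of the cotangent space of $\mathbb C^N$ at every point of $\Gamma$ where $dt|_\Gamma\ne0$.

Let $\xi,\partial_1,\dots,\partial_{N-1}$ be the dual vector fields. By Cramer's rule they are rational of degree $O(Nd)$, with a common denominator that does not vanish at these points. They commute, because the forms are closed. On $\Gamma$ the field $\xi$ acts as $d/dt$, which we denote by a prime. Define the rational functions

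$$g_j=\xi^j\ln g\quad(j\ge1),\qquad v=(\partial_1g/g,\dots,\partial_{N-1}g/g).$$

Since the fields commute, we have the following identities in the cotangent space of $\mathbb C^N$:

$$\frac{dg}{g}=g_1\,dt+v\cdot\omega,\qquad dg_j=g_{j+1}\,dt+(\xi^jv)\cdot\omega. \tag{1}$$

*Step 2: Test functions.* Consider a component of $\Gamma$ on which $t$ is not constant. Among the entries of $v'$ choose a basis $w_1,\dots,w_s$ of their span over $\mathbb C$, listed by increasing index. Thus $0\le s<N$. Let $\mathrm{Wr}_j$ be the Wronskian of $w_1,\dots,w_j$, with $\mathrm{Wr}_0=1$, and put

$$\psi_0=g,\qquad\psi_j=\mathrm{Wr}_j/\mathrm{Wr}_{j-1}\quad(1\le j\le s),\qquad\lambda_j=\psi_j'/\psi_j\quad(0\le j\le s).$$

Define differential operators by $P_1=1$ and $P_{j+1}=(d/dt-\lambda_j)P_j$. By induction, $P_j$ is the monic operator of order $j-1$ that annihilates $w_1,\dots,w_{j-1}$, and $P_jw_j=\psi_j$. In particular,

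$$P_{s+1}v'=0. \tag{2}$$

The *test functions* are the slopes $\theta_i'$ and the derivatives $\lambda_j^{(a)}$ with $0\le j\le s$ and $0\le a<N$. Note that $g_j$ restricts to $\lambda_0^{(j-1)}$.

Applying $\xi$ up to $N$ times to a quotient only introduces powers of order $O(N)$ of its denominator and of the denominator of $\xi$. Hence the test functions and the $\psi_j$ are restrictions of rational functions of degree at most $N^CD$, whose denominators do not vanish identically on the component. These rational functions depend on the component only through the choice of basis, for which there are at most $2^N$ possibilities. With $z$ ranging over the test functions, set

$$\eta=1+\sum_z\frac{|z'|}{1+|z|},\qquad\Lambda=1+\max_z\ln(1+|z|).$$

Call a point of $\Gamma\cap Q(\rho)$ *good for $t$* if $dt|_\Gamma\neq0$ there, no test function has a pole there, and

$$|\theta_i'|\le1\quad(i\le p),\qquad|\mathrm{Re}\,\lambda_j|\ge\frac{|\lambda_j|}{2N}\quad(0\le j\le s).$$

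Almost every point is good for some $t$. To see this, first choose $l$ so that $|d\theta_l|$ is largest at the point. We use the same basis for all $\varphi$, so that passing from $\varphi=0$ to $\varphi$ multiplies every $\lambda_j$ by $e^{i\varphi}$. Each of the at most $N$ numbers $\lambda_j$ then excludes at most one of the $N+1$ values of $\varphi$.

*Step 3: Short arcs.* Let $U$ be the set of points of $\Gamma\cap Q(\rho+3\varepsilon)$ where $dt|_\Gamma\ne0$ and all $|\theta_i'|<2$. From a good point $o$, follow the line $\mathrm{Im}\,t=\text{const}$ on $\Gamma$ in both directions until $\int\eta\,|dt|$ reaches $\varepsilon$ on each side. Along the way every test function satisfies

$$|z-z(o)|\le2\varepsilon(1+|z(o)|),\qquad\text{and}\qquad|\Lambda-\Lambda(o)|\le\varepsilon. \tag{3}$$

The slopes thus stay below $2$, and $t$ changes by at most $\varepsilon$ on each side. So the continuation is possible, and it yields a compact arc $\gamma\subset U$ on which $g$ has no zero and all $\lambda_j$ are holomorphic. We claim that

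$$\int_\gamma|\lambda_0|\,|dt|\le\frac{\Delta}{\varepsilon}\int_\gamma\Lambda\eta\,|dt|. \tag{4}$$

By (3), for each $j$ there is a fixed sign such that throughout $\gamma$

$$\pm\mathrm{Re}\,\lambda_j\ge\frac{|\lambda_j(o)|}{4N}-1\ge-1. \tag{5}$$

For any continuous function $F$ on $\gamma$, the equation $a'+\lambda_ja=F$ therefore has a solution with $\sup|a|\le e\sup|F|$. We take the solution that vanishes at the left end if the sign is $+$, and at the right end otherwise. Solving successively

$$a_1'+\lambda_1a_1=1,\qquad a_j'+\lambda_ja_j=-a_{j-1}\quad(2\le j\le s),$$

we obtain functions with $|a_j|\le e^j$. From $(P_jv')'=P_{j+1}v'+\lambda_jP_jv'$ and (2) it follows that $\big(\sum_ja_jP_jv'\big)'=v'$. Hence there is a *constant* vector $c$ such that on $\gamma$

$$v=c+\sum_{j=1}^sa_jP_jv'=c+\sum_{j=1}^sh_jv^{(j)}.$$

Here the $h_j$ are obtained by expanding the operators. Substituting into (1) gives, at each point of $\gamma$,

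$$\frac{dg}{g}=c\cdot\omega+h_0\,dt+\sum_{j=1}^sh_j\,dg_j,\qquad h_0=g_1-\sum_{j=1}^sh_jg_{j+1}. \tag{6}$$

Each coefficient of $P_j$ is a signed sum of at most $N^{CN}$ products of at most $N$ test functions. Thus $t$, the $g_j$, and the $h_j$ are bounded on $\gamma$ by a number $K$ with $\ln K\le N^C\Lambda(o)$. Moreover, $c\cdot\omega$ has the form $\sum_jc_j\,du_j/u_j+dH$ with $H$ rational of degree at most $Nd$.

Lemma 11 of the appendix, which needs no bound on $c$, now applies to (6). It shows that $\ln|g|$ varies by at most $\Delta\Lambda(o)$ on $\gamma$. The derivative of $\ln|g|$ along $\gamma$ is $\mathrm{Re}\,\lambda_0$, so (3) and (5) yield $\int_\gamma|\lambda_0|\,|dt|\le\Delta\Lambda(o)$. Since $\int_\gamma\eta\,|dt|=2\varepsilon$, this proves (4).

*Step 4: Integration.* On each horizontal line in $U$, a compact set of good points is covered by finitely many of the arcs $\gamma$. They can be chosen so that no point lies in more than two. Let $dA_t=d(\mathrm{Re}\,t)\,d(\mathrm{Im}\,t)$. On $U$ we have $dA_t\le dA\le4p\,dA_t$ and $\big|\nabla\ln|g|\big|\le|\lambda_0|$. Summing (4) and integrating over $\mathrm{Im}\,t$, we get

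$$\int_{\text{good for }t}\big|\nabla\ln|g|\big|\,dA\le\frac\Delta\varepsilon\int_U\Lambda\eta\,dA_t\le\frac\Delta\varepsilon\left(\int_U\frac{\eta^2}{\Lambda^2}\,dA_t\right)^{1/2}\left(\int_U\Lambda^4\,dA_t\right)^{1/2}. \tag{7}$$

By Lemma 1(a), a test function takes each value at most $2^NI'/\varepsilon$ times in $U$, counted over the components on which it is not constant. The function $(1+|z|)^{-2}(1+\ln(1+|z|))^{-2}$ is integrable over $\mathbb C$, and $|z'|^2$ is the Jacobian of $z$. The area formula therefore gives

$$\int_U\frac{\eta^2}{\Lambda^2}\,dA_t\le\Delta\left(M+\frac{I'}{\varepsilon}\right). \tag{8}$$

For the last factor of (7), let $\Sigma$ be the sum of $|z'/z|$ over the $\psi_j$ and those test functions that are not identically zero. The definition of $I'$, applied to numerators and denominators, gives $\int_U\Sigma\,dA_t\le\Delta I'$. Every nonzero $\lambda_j^{(a)}$ is a product of at most $N$ of the quotients $z'/z$, and the slopes are less than $2$. Thus $\Lambda\le CN\ln(e^3+\Sigma)$. As $x\mapsto\ln^4(e^3+x)$ is concave for $x\ge0$,

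$$\int_U\Lambda^4\,dA_t\le CN^4M\ln^4\left(e^3+\frac{\Delta I'}{M}\right). \tag{9}$$

Insert (8) and (9) into (7) and add over the $p(N+1)$ choices of $t$. Since $(1+x)^{1/2}\ln^2(e^3+x)\le C(1+x)^{2/3}$, the lemma follows. $\square$

## 3.3 The Number of Solutions

Iterating Lemma 2 shows that an equation can be exchanged for a coordinate at a singly exponential cost.

**Proposition 3.** *Let $f_1,\dots,f_p$ be chain functions of degree at most $d$ for a bounded exponential chain of degree $d$. For $1\le\rho<\rho'\le3$,*

$$Z_\rho(f_1,\dots,f_p)\le\frac{(Nd)^{CN}}{(\rho'-\rho)^{7}}\,\max_{l\le p}Z_{\rho'}(f_1,\dots,f_{p-1},\theta_l).$$

*Proof.* Consider a finite nonempty set of nondegenerate solutions in $Q(\rho)$ for some right-hand side $b$. They persist under small changes of $b$. By Sard's theorem we may thus assume that the first $p-1$ equations define a curve $\Gamma$ as in Section 3.1. The area of a complex curve is the sum of the areas of its coordinate projections, counted with multiplicity. Hence the area of $\Gamma\cap Q(\rho')$ is at most

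$$M=36p\max_lZ_{\rho'}(f_1,\dots,f_{p-1},\theta_l).$$

Let $\delta=\rho'-\rho$, $\rho_j=\rho'-2^{-j-1}\delta$, and $D_j=N^{Cj}Nd$, with $C$ the constant of Lemma 2. For $X_j=\ln(1+I(D_j,\rho_j)/M)$, that lemma gives

$$X_j\le C(j+1)N\ln(Nd)+2\ln(2/\delta)+\tfrac23X_{j+1}.$$

By Lemma 1(b), $X_j$ grows at most linearly in $j$. So $(2/3)^jX_j\to0$, whatever the size of $A_0$. Iteration now yields

$$X_0\le CN\ln(Nd)+6\ln(2/\delta).$$

The solutions are isolated zeros on $\Gamma$ of the numerator of $f_p-b_p$. Lemma 1(a), with radii $\rho$ and $\rho_0$, completes the proof. $\square$

**Theorem 4.** *Let $f_1,\dots,f_p$ be chain functions of degree at most $d$ for a bounded exponential chain of length $q$ and degree $d$, and let $N=p+q$. Then*

$$Z_2(f_1,\dots,f_p)\le(Nd)^{CpN}.$$

*Proof.* Apply Proposition 3 to each of the $p$ equations in turn, increasing the radius from $2$ to $3$ in steps of $1/p$. A system consisting only of coordinates has at most one nondegenerate solution. $\square$

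For fixed $p$ this bound cannot be improved in general, except for the constant in the exponent. Take $p=1$ and $u_j=e^{a_j\theta}$, where the $a_j$ are small, real, and rationally independent. The monomials in $u$ of degree at most $d$ are $\binom{q+d}{q}$ distinct real exponentials. Some combination of them has $\binom{q+d}{q}-1$ simple zeros in $(-1,1)$. For $d\ge q^2$ this number is $(Nd)^{\Omega(N)}$.

# 4 Upper Bounds for Networks

We first record the standard passage from sign patterns to solutions, in a form suited to a cube.

Let $F_1,\dots,F_m$ be real analytic on $(-1,1)^p$. Extend this list by two copies of each coordinate, and let $\ell$ be a linear form. Take a set $A$ of at most $p$ indices from the extended list, and a set $B$ of $|A|$ coordinates. The associated *critical system* consists of the equations

$$F_l=b_l\quad(l\in A),\qquad\det\frac{\partial(F_A,\ell)}{\partial(\theta_B,\theta_i)}=0\quad(i\notin B).$$

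**Lemma 5.** *There are constants $b_l$ such that the following holds for almost every $\ell$. If each critical system has at most $Z$ nondegenerate solutions in $(-1,1)^p$ with $\det(\partial F_A/\partial\theta_B)\ne0$, then $(\mathrm{sgn}\,F_l(\theta))_{l\le m}$ takes at most $4^p(m+2p+1)^pZ$ values on $[-\frac12,\frac12]^p$.*

*Proof.* Choose one witness for each sign pattern. For $l\le m$ choose $b_l<0$ so close to $0$ that $F_l-b_l$ is nonzero at every witness and has the same sgn there as $F_l$. Let the remaining $b_l$ define the faces of a box that contains $[-\frac12,\frac12]^p$ in its interior and has its closure in $(-1,1)^p$. By Sard's theorem we can arrange that the $dF_l$, $l\in A$, are independent on every level set $\{F_A=b_A\}$. Almost every $\ell$ is a Morse function on all these level sets.

For each pattern, consider the points of the open box at which the $F_l-b_l$ are nonzero and have that pattern. Maximize $\ell$ on the closure of this set, and let $A$ index the equations that hold at the maximizer. Near the maximizer the functions $F_A$ are part of a coordinate system, and the set is an orthant in these functions. So the maximizer is a critical point of $\ell$ on $\{F_A=b_A\}$, and it arises from at most $2^p$ patterns.

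Choose $B$ with $\det(\partial F_A/\partial\theta_B)\ne0$ at this point. Up to sign and this factor, the determinants in the critical system are the partial derivatives of the restriction of $\ell$. The point is therefore a nondegenerate solution. Finally, there are at most $2^p(m+2p+1)^p$ pairs $(A,B)$. $\square$

**Theorem 6.** *Let $\mathcal N$ be an $R$-bounded network of sigmoidal and Gaussian RBF neurons with $W$ parameters, $k$ hidden nodes, $L$ hidden layers, and size $S$. Then the pseudo dimension and the VC dimension of $\mathcal N$ are at most*

$$C\,(W^2k\log S+WL\log R).$$

*Proof.* Suppose that $x_1,\dots,x_m$ are shattered with thresholds $y_1,\dots,y_m$, and fix $2^m$ parameter vectors that witness this. We use $1/\sigma$ as the width parameter of an RBF node. Cover the range of the hidden parameters by cubes of side $\delta=(SR)^{-CL}$. For the remaining parameters take one cube that contains all witnesses. This gives at most $(SR)^{CLW}$ boxes. Rescale one of them affinely to $[-\frac12,\frac12]^W$.

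For a hidden node and an input $x_l$, let $u=\exp E$ be the exponential that occurs in the node. Its output is $1/(1+u)$ or $u$. At the center of the box, $E$ is real, and it is nonpositive for an RBF node. A complex change of $E$ by at most $\kappa\le1$ thus keeps $\mathrm{Re}\,u>0$ and changes the output by at most $3\kappa$.

Each exponent is a polynomial in the parameters and inputs of its node, with Lipschitz constant at most $(SR)^C$ on the relevant range. By induction over the layers and the choice of $\delta$, all exponents change by at most $1$ on $Q(4)$.

Hence the exponentials that belong to any $W$ or fewer of the inputs form a bounded exponential chain of length at most $Wk$ and degree $O(k)$. The network output on $x_l$ minus $y_l$ is a chain function $F_l$ of degree $O(k)$. The partial derivatives along the graph are given by vector fields dual to the basis $d\theta_i$, $du_j/u_j-dE_j$. By Cramer's rule, every critical system therefore consists of chain functions of degree at most $S^C$.

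Theorem 4 with $p=W$ and $N\le W(k+1)$ gives $\log Z\le CW^2k\log S$. By Lemma 5,

$$2^m\le(SR)^{CLW}\,4^W(m+2W+1)^W\,Z.$$

Since $L\le k$ and $W\le S$, the claimed b
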